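\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vth}{V_{\mathrm{th}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Detuned Few-Spikes Neurons: Optimal Latency for Smooth\\ Nonlinearities with Almost Polynomially Many Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training-free conversion of Transformers into Spiking Neural Networks (SNNs) needs spiking replacements for smooth nonlinearities. A Few-spikes (FS) neuron gains one bit of accuracy per timestep on ReLU. For general activations, however, the published bound for $N$ parallel bases and $T$ timesteps decays only like $1/T$. We show that one bit per timestep is attainable for every analytic target, using a single layer of independent FS bases with freely chosen parameters and a linear readout. For each nonconstant analytic function on a cube of fixed dimension, the best uniform error is $\Theta(1/(N2^T))$ once $N\ge T^{C\log\log T}$, where $C$ is an absolute constant. In one dimension we also determine the leading constant. The results extend to Gevrey functions of order $\sigma$ in $D$ variables. For these, $T^{O(\sigma\log\log T)}$ bases suffice, and for each $0\le\beta<D\sigma-2$ there is a target for which $T^\beta$ bases do not. The construction perturbs the binary reset schedule by exponentially small amounts, and uses cancellation among the perturbed bases to reproduce polynomials exactly on an exponentially fine grid. It covers GELU, Softmax, LayerNorm and their compositions on bounded inputs. The results are asymptotic, and both the constants and the readout weights can be very large.
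\end{abstract}

\section{Introduction}

SNNs replace multiplications by accumulations triggered by binary spikes. ANN-to-SNN conversion (A2S) aims to bring this saving to a pretrained network. Its cost depends on how many neurons and timesteps are needed to reproduce each nonlinear operation to a given accuracy.

For ReLU the answer is known. The FS neuron of \citet{stockl} halves its threshold, reset and spike intensity at every step. It thereby emits the binary digits of a bounded input and has error $O(2^{-T})$. The argument depends on ReLU being linear where it is nonzero. For curved activations, the parameters are fitted numerically.

\citet{wang} observed that fitted FS neurons perform poorly in the curved regions that matter for Transformers. They proposed to run $N$ bases in parallel and add their outputs. Their error bound for this Multi-basis Exponential Decay (MBE) neuron contains terms of order $1/(NT)$ and $1/T$. For Softmax and LayerNorm they combine several such neurons with products of spikes and floating-point exponent extraction.

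This raises the question of what parallel bases can achieve. Together they have up to $N(2^T-1)$ breakpoints, so an error of order $1/(N2^T)$ is conceivable. But they have only $O(NT)$ parameters and never communicate, and their readout is linear in the spikes. A curved function, in contrast, involves products of many digits of its input. One might therefore expect the required number of bases to grow very quickly with $T$.

We prove that an almost polynomial number suffices. Throughout, each basis has a free parameter schedule, as in the original FS model, and the target is fixed as $N$ and $T$ grow. Our contributions are the following.

\begin{itemize}
\item We introduce \emph{detuned} bases, whose resets differ from the binary schedule by less than $2^{-T}$ times the input range. We prove that $T^{O(\log\log T)}$ bases reproduce any polynomial of degree at most $T$ exactly on a grid of at least $2^T$ points (Theorem~\ref{thm:exact}).

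\item For every nonconstant analytic function on $[0,1]^D$, we show that the best uniform error is $\Theta(1/(N2^T))$ once $N\ge T^{C\log\log T}$. For $D=1$ it is asymptotic in this range to the total variation of the target divided by $2N(2^T-1)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:opt}).

\item For the Gevrey class of order $\sigma$ with $D\sigma>2$, we place the worst-case number of bases needed for this rate between $T^{D\sigma-2-o(1)}$ and $T^{O(\sigma\log\log T)}$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:opt}).

\item We deduce that a fixed Transformer with analytic activations can be approximated to error $\varepsilon$, on a bounded box of embedded inputs, by one spiking layer. The layer has $\lceil\log_2(1/\varepsilon)\rceil$ timesteps and $(\log(1/\varepsilon))^{O(\log\log\log(1/\varepsilon))}$ bases as $\varepsilon\to0$ (Corollary~\ref{cor:transformer}).
\end{itemize}

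\section{Related Work}

Earlier work falls into two groups: designs of spiking operators, and general approximation theory.

\textit{\textbf{Spiking operators for Transformers}} usually add structure to the basic neuron. \citet{jiang} approximate nonlinearities by groups of neurons. \citet{chen} route different input intervals to different FS neurons. \citet{guo} also decode products of spikes from different timesteps, to overcome the limits of a linear readout. \citet{yuan} prove error bounds for modules that combine lookup tables, CORDIC iterations and a spiking divider. \citet{tang} builds floating-point arithmetic from spiking logic gates. The closest work to ours is that of \citet{stockl} and \citet{wang}. We use the dynamics of the former and the parallel architecture of the latter, without routing, spike products or further layers. We know of no published guarantee for this architecture that is exponential in $T$ for curved targets with subexponentially many bases.

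\textit{\textbf{Approximation theory}} gives exponential or stretched-exponential rates for analytic functions using deep ReLU networks \citep{yarotsky,ewang}. Those constructions compose approximate multiplications, which independent bases cannot do. For a leaky integrate-and-fire neuron with constant parameters and static input, \citet{nguyen} show that $T$ steps create only $O(T^2)$ regions.

Our proofs use several classical tools. Greedy decoding of superincreasing subset sums appears in \citet{merkle}. Our weight reduction uses the interpolation method of \citet{toom} and \citet{cook}, with a square-root recursion as in \citet{ss}. Simulating large weights by small ones is also a theme of threshold circuit theory \citep{ghr}. Theorem~\ref{thm:lower} follows the usual shattering argument, as used for example by \citet{yarotsky}. The new ingredient is the representation of polynomials by detuned bases in Theorem~\ref{thm:exact}.

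\section{Preliminary \& Problem Analysis}

\subsection{Preliminary}

A \emph{basis} with $T$ timesteps has an input weight $w\in\R^D$ and real parameters $\Vth[t]$, $r[t]$ and $d[t]$ for $0\le t<T$. These are its thresholds, resets and spike intensities. On input $x\in\R^D$ it evolves by
\begin{equation}
u[0]=\ip{w}{x},\qquad s[t]=\mathbf 1\{u[t]\ge\Vth[t]\},\qquad u[t+1]=u[t]-r[t]s[t],
\end{equation}
and it outputs $\sum_t d[t]s[t]$. An input bias can be absorbed into the thresholds, and a basis with fewer steps can be padded with idle ones. For $D=1$ our constructions need only $w=1$.

An \emph{$(N,T)$-neuron} is a sum of at most $N$ bases with $T$ timesteps. The MBE neuron is the special case in which all three schedules decay exactly exponentially. We study
\[
E_{N,T}(f)=\inf_{\hat f}\ \sup_{x\in[0,1]^D}|f(x)-\hat f(x)|,
\]
where $\hat f$ ranges over all $(N,T)$-neurons. An upper bound on $E_{N,T}$ also bounds the best mean absolute error under any input distribution on the cube. The target is known, so there is no sampling error.

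A function $f$ is \emph{Gevrey of order $\sigma\ge1$} if it is smooth on a neighborhood of $[0,1]^D$ and satisfies $|\partial^\alpha f|\le A^{|\alpha|+1}(\alpha!)^\sigma$ there, for some $A$ and all multi-indices $\alpha$. Order $1$ means real analytic. For $D=1$ we write $\Var(f)=\int_0^1|f'|$. All logarithms have base $2$. The symbols $c_f$ and $C_f$ denote positive constants depending only on $f$, $D$ and $\sigma$.

\subsection{Problem Analysis}

Two resources limit the accuracy of a multi-basis neuron.

\paragraph{Limited Breakpoints}
Along any line, the output is a step function with at most $N(2^T-1)$ breakpoints. This gives the benchmark that we aim to match.

\begin{proposition}[Breakpoint Bound]\label{prop:break}
If $f$ is continuous and nonconstant on $[0,1]^D$, then $E_{N,T}(f)\ge c_f/(N2^T)$. If $D=1$ and $f\in C^2[0,1]$, then
\[
E_{N,T}(f)\ge\frac{\Var(f)}{2J}-\frac{C_f}{J^{3/2}},\qquad J=N(2^T-1).
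\]
\end{proposition}

\paragraph{Limited Parameters}
The breakpoints cannot be placed independently. With too few bases, the benchmark is out of reach for some smooth targets.

\begin{theorem}[Basis Lower Bound]\label{thm:lower}
Let $0\le\beta<D\sigma-2$. There are $\delta>0$ and a Gevrey function $f$ of order $\sigma$ on $[0,1]^D$ such that
\[
E_{\lceil T^\beta\rceil,\,T}(f)\ge\exp(-T^{1-\delta})\qquad\text{for infinitely many }T.
\]
\end{theorem}

Both statements are proved in Appendix~\ref{app:lower}. In particular, no fixed power of $T$ is a sufficient number of bases for all analytic targets in all dimensions. We now show that a slowly growing power is sufficient.

\section{Method}

We first construct neurons that reproduce polynomials exactly on a fine grid. We then derive the optimal error for smooth targets and apply it to Transformer operations.

\subsection{Detuned Multi-Basis Neuron}

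Divide a half-open interval $I$ into $Q$ equal half-open cells. The \emph{$Q$-staircase} of a function $p$ on $I$ takes, on each cell, the value of $p$ at the left endpoint of that cell. It is zero outside $I$.

\begin{theorem}[Exact Polynomial Staircases]\label{thm:exact}
There is an absolute constant $C_1\ge1$ with the following property. For all integers $T\ge2$ and $n\ge\max(T,4)$, there is an integer $Q\ge2^T$ such that the $Q$-staircase of any polynomial of degree at most $n$, on any interval $I=[x_0,x_1)$, is the output of a $(\Lambda(n),T)$-neuron, where
\[
\Lambda(n)=\lfloor n^{C_1\log\log n}\rfloor .
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. A few of the bases correct single cells near the ends of $I$. Each of the others has an offset $\theta$ and, in its first $T-2$ steps, uses
\begin{equation}\label{eq:detune}
r[t]=|I|\,(2^{-t-1}+\delta_t),\qquad \Vth[t]=\theta+r[t],\qquad 0\le\delta_t<2^{-T}.
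\end{equation}
Its last two steps test whether the remaining potential lies in one particular cell. As a function of $x$, its output is therefore a train of $2^{T-2}$ pulses of equal height. The detuning displaces the pulse with spike pattern $s$ by $|I|\sum_t\delta_ts[t]$.

The construction turns these displacements into heights. Let $z$ denote a shift by one cell. For a single bit $s$,
\[
z^s-1=(z-1)\,s .
\]
So a pulse whose \emph{position} depends on $s$ yields a differenced pulse whose \emph{height} is $s$. In the same way, we can obtain any function of a few small integer linear forms in the bits, at the price of a fixed difference operator $g(z)$. We undo this operator in advance by starting from a polynomial of higher degree. Finally, a polynomial in the input can be rewritten using small linear forms by $O(\log\log n)$ rounds of interpolation. This last step is the only one whose cost is not polynomial in $n$.

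\paragraph{Approximation Error Analysis}
For a smooth target, we spend most bases on binary quantization of a piecewise linear interpolant. The remaining ones correct its curvature using Theorem~\ref{thm:exact}.

\begin{theorem}[Multi-Basis Error Bound]\label{thm:main}
There is an absolute constant $c>0$ such that the following holds. If $f$ is Gevrey of order $\sigma$ on $[0,1]^D$, then for all $T\ge2$ and $N\ge16$,
\begin{equation}\label{eq:main}
E_{N,T}(f)\le C_f\Biggl(\ \underbrace{\frac1{N2^T}}_{\text{Breakpoint Gap}}+\ \underbrace{\exp\Bigl(-N^{c/(\sigma\log\log N)}\Bigr)}_{\text{Basis Gap }\Gamma(N)}\Biggr).
\end{equation}
If $D=1$, then moreover
\begin{equation}\label{eq:sharp}
\left|E_{N,T}(f)-\frac{\Var(f)}{2N(2^T-1)}\right|\le C_f\left(\frac1{N^{5/4}\,2^T}+\Gamma(N)\right).
\end{equation}
\end{theorem}

\begin{corollary}[Optimal Rate]\label{cor:opt}
There is an absolute constant $C_0$ such that the following holds for every nonconstant Gevrey function $f$ of order $\sigma$ on $[0,1]^D$. In the range $T\ge4$, $N\ge T^{C_0\sigma\log\log T}$,
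\[
\frac{c_f}{N2^T}\le E_{N,T}(f)\le\frac{C_f}{N2^T}.
\]
If $D=1$, then $2N(2^T-1)E_{N,T}(f)\to\Var(f)$ as $N\to\infty$, uniformly over $T$ in this range.
\end{corollary}

The proofs are in Appendix~\ref{app:main}. Three consequences concern the design of multi-basis neurons.

\textbf{Bases versus timesteps:} In the range of Corollary~\ref{cor:opt}, the order of the error depends only on $N2^T$. One more timestep is worth a doubling of the number of bases.

\textbf{Curvature:} In one dimension, the leading error in this range depends only on total variation. A curved activation is asymptotically as easy as a linear function with the same variation.

\textbf{Dimension:} The rate and the sufficient number of bases do not depend on $D$. The constant $C_f$ does.

\subsection{Conversion Framework}

\paragraph{Approximation of Nonlinear Activation Functions}
GELU, SiLU, Tanh and the exponential are analytic on $\R$. The functions $1/x$ and $1/\sqrt x$ are analytic on $(0,\infty)$. After rescaling, Corollary~\ref{cor:opt} with $\sigma=1$ gives their optimal error, including its leading constant, on any compact interval of their domains.

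\paragraph{Approximation of Multiplication, Softmax and LayerNorm}
Products, Softmax, and LayerNorm with a positive stabilizing constant are analytic in all their inputs. So are affine maps and all compositions of these operations. They can therefore be approximated directly, one output coordinate at a time.

\begin{corollary}[Single-Layer Conversion]\label{cor:transformer}
Fix a Transformer with a fixed number of tokens, analytic activations, Softmax attention, and LayerNorm with a positive stabilizing constant. Fix a compact box of embedded inputs. For all sufficiently small $\varepsilon$, each output coordinate is approximated uniformly to error $\varepsilon$ by an $(N,T)$-neuron with
\[
T=\lceil\log(1/\varepsilon)\rceil,\qquad N=\lceil T^{C_0\log\log T}\rceil .
\]
For a nonconstant coordinate, every neuron with error at most $\varepsilon$ and $N=\varepsilon^{-o(1)}$ bases has $T\ge(1-o(1))\log(1/\varepsilon)$.
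\end{corollary}

\begin{proof}
Rescale the box to a cube. Corollary~\ref{cor:opt} gives $E_{N,T}(f)\le C_f\varepsilon/N$, which is less than $\varepsilon$ when $\varepsilon$ is small. The last claim follows from Proposition~\ref{prop:break}.
\end{proof}

\section{Energy Estimation}

An $(N,T)$-neuron emits at most $NT$ spikes, and each spike triggers one reset and one accumulation. For a fixed analytic target, error $\varepsilon$ therefore costs
\[
(\log(1/\varepsilon))^{O(\log\log\log(1/\varepsilon))}
\]
comparisons and additions as $\varepsilon\to0$. A scalar activation needs no multiplications. A multivariate target also needs the $N$ input projections $\ip wx$.

These counts do not imply a saving at practical sizes such as $T=16$. The exponent $C_0$ is large, and $C_f$ may be enormous for a whole network. Moreover, the detuned bases rely on cancellation between large intensities. Polynomially many bits in $n$ suffice to store these to exponentially small error (Appendix~\ref{app:exact}), but we make no claim of robustness to analog noise.

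\section{Conclusion}

With $T^{O(\log\log T)}$ parallel FS bases and a linear readout, every fixed analytic function on a cube can be approximated at one bit per timestep. This matches the breakpoint bound in order, and in one dimension it also matches the leading constant. The mechanism is an exponentially small detuning of the binary schedule, so the upper bounds do not extend automatically to exactly exponential MBE schedules. Two questions are left open. We do not know whether the factor $\log\log T$ can be replaced by a constant depending on the target. We also do not know the least sufficient number of bases when $D\sigma\le2$, where Theorem~\ref{thm:lower} gives no information.

\appendix

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:break}]
The inputs on which a basis emits a given spike train form an intersection of half-spaces. On a line segment, a basis is therefore constant on each of at most $2^T$ intervals. So a neuron has at most $J=N(2^T-1)$ breakpoints there.

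Suppose the neuron has uniform error $\varepsilon$. By continuity, $f$ changes by at most $2\varepsilon$ across any interval with no breakpoint in its interior. Choose $x,x'$ with $f(x)\ne f(x')$. The segment joining them gives $|f(x)-f(x')|\le2\varepsilon(J+1)\le2\varepsilon N2^T$, which is the first claim.

Now let $D=1$, and divide $[0,1]$ into $q$ equal parts. On a part where $f'$ has no zero, the variation of $f$ equals its absolute increment. On any other part, the variation is at most $\|f''\|_\infty/q^2$. The absolute increments thus sum to at least $\Var(f)-\|f''\|_\infty/q$. Refining the partition by the breakpoints gives
\[
\Var(f)-\|f''\|_\infty/q\le2\varepsilon(J+q).
\]
Take $q=\lceil\sqrt J\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give zero the sign $+1$. We use a standard consequence of the lemma of \citet{sauer}: $m$ affine functions on $\R^k$ have at most $(m+1)^k$ joint sign patterns.

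Fix points $x_1,\dots,x_P$ and real numbers $y_1,\dots,y_P$. The spike trains of one basis at these points are determined by the signs of
\[
\ip w{x_i}-\sum_{t'\in U}r[t']-\Vth[t],\qquad i\le P,\quad t<T,\quad U\subseteq\{0,\dots,t-1\}.
\]
These are $P(2^T-1)$ linear functions of $D+2T$ parameters. Once all spike trains are fixed, the numbers $\hat f(x_i)-y_i$ are affine in the $NT$ intensities. Hence, over all $(N,T)$-neurons, these numbers have at most
\[
(P2^T)^{N(D+2T)}(P+1)^{NT}\le(P2^T)^{N(D+3T)}
\]
sign patterns.

Choose $\mu$ with $(\beta+2)/D<\mu<\sigma$. Put $N=\lceil T^\beta\rceil$, $q=\lceil T^\mu\rceil$ and $P=q^D$. The logarithm of the count is $O(T^{\beta+2})$, which is less than $P$ for large $T$. So some pattern is missed, whatever the $y_i$ are.

Take large $T_1<T_2<\cdots$, with corresponding $N_i$ and $q_i$, and put $a_i=\exp(-q_i^{1/\sigma})$. Let the $T_i$ grow so fast that the $q_i$ are distinct and $\sum_{i'>i}a_{i'}q_{i'}^D\le a_i/2$ for every $i$. Start from $f_0=0$. Given $f_{i-1}$, choose a sign pattern on the grid $\{0,1/q_i,\dots,1-1/q_i\}^D$ that is not the pattern of $\hat f-f_{i-1}$ for any $(N_i,T_i)$-neuron $\hat f$. Let $\psi_i$ be the real part of its discrete Fourier interpolant with frequencies in $\{0,\dots,q_i-1\}^D$. The Fourier coefficients have modulus at most $1$, so
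\[
|\partial^\alpha\psi_i|\le q_i^D(2\pi q_i)^{|\alpha|}\quad\text{on }\R^D.
\]
Set $f_i=f_{i-1}+a_i\psi_i$. Every $(N_i,T_i)$-neuron differs from $f_i$ by at least $a_i$ at some grid point. The limit $f=\sum_ia_i\psi_i$ therefore has $E_{N_i,T_i}(f)\ge a_i/2$. For any $0<\delta<1-\mu/\sigma$, this exceeds $\exp(-T_i^{1-\delta})$ when $i$ is large.

It remains to check smoothness. Maximizing over $q>0$ gives
\[
q^k\exp(-q^{1/\sigma}/2)\le(2\sigma k/e)^{\sigma k}\le(2\sigma)^{\sigma k}(k!)^\sigma .
\]
Also $\sum_{q\ge1}q^D\exp(-q^{1/\sigma}/2)<\infty$ and $|\alpha|!\le D^{|\alpha|}\alpha!$. Termwise differentiation now shows that $f$ is Gevrey of order $\sigma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\subsection{Three Lemmas}

Positive integers $r_0,\dots,r_{j-1}$ are \emph{superincreasing} if $r_i>r_0+\dots+r_{i-1}$ for every $i$. For such a sequence and an integer $e\ge0$, the set
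\[
\mathcal C=\Bigl\{e+\sum_is_ir_i:\ s\in\{0,1\}^j\Bigr\}
\]
is a \emph{cube} of dimension $j$. Its $2^j$ sums are distinct, so its generating function is
\begin{equation}\label{eq:cube}
\sum_{m\in\mathcal C}z^m=z^e\prod_{i<j}(1+z^{r_i}).
\end{equation}
A single point is a cube of dimension $0$.

\begin{lemma}[One Basis Recognizes a Cube]\label{lem:cube}
If $\mathcal C$ is a cube of dimension $j$ and $\lambda\in\R$, then $x\mapsto\lambda\,\mathbf 1\{\lfloor x\rfloor\in\mathcal C\}$ is the output, on all of $\R$, of a basis with $j+2$ timesteps.
\end{lemma}

\begin{proof}
For $t<j$, use reset $r_{j-1-t}$, threshold $e+r_{j-1-t}$ and intensity $0$. In the last two steps use resets $0$, thresholds $e$ and $e+1$, and intensities $\lambda$ and $-\lambda$. The output is $\lambda$ if $u[j]\in[e,e+1)$, and $0$ otherwise.

The difference $x-u[j]$ is a subset sum of the $r_i$. So $u[j]\in[e,e+1)$ implies $\lfloor x\rfloor\in\mathcal C$. Conversely, let $x=e+\sum_is_ir_i+\xi$ with $0\le\xi<1$. We have $\sum_{i'<i}r_{i'}+\xi<r_i$ for each $i$. By downward induction on $i$, the step with reset $r_i$ fires exactly when $s_i=1$. Hence $u[j]=e+\xi$.
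\end{proof}

The next lemma replaces the exponentially large binary weights by small ones.

\begin{lemma}[Weight Reduction]\label{lem:weights}
Let $j\ge0$ and $K\ge\max(j,9)$ be integers, and put $b=(1,2,\dots,2^{j-1})$. There are a set $\mathcal V\subseteq\{0,\dots,K^{10}-1\}^j$ with $|\mathcal V|\le K^{2\lceil\log\log K\rceil+4}$ and real numbers $\lambda_v$ such that
\[
P(b)=\sum_{v\in\mathcal V}\lambda_vP(v)
\]
for every polynomial $P$ in $j$ variables of total degree at most $K$.
\end{lemma}

\begin{proof}
Say that an integer vector has \emph{length at most $\ell$} if its entries lie in $[0,K^{2\ell})$. The vector $b$ has length at most $K$.

Let $v$ have length at most $\ell$, where $1\le\ell\le K$, and put $q=\lceil\sqrt\ell\rceil$. Expand its entries in base $K^{2q}$:
\[
v=\sum_{l<q}K^{2ql}v^{(l)},\qquad v^{(l)}\in\{0,\dots,K^{2q}-1\}^j .
\]
Define the curve $v(\tau)=\sum_{l<q}\tau^lv^{(l)}$, so that $v(K^{2q})=v$. The polynomial $P(v(\tau))$ has degree at most $K(q-1)<K^2$. By Lagrange interpolation, $P(v)$ is a linear combination of the $K^2$ values $P(v(\tau))$, $\tau=0,\dots,K^2-1$, with coefficients independent of $P$. For these $\tau$, the entries of $v(\tau)$ are nonnegative integers less than
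\[
K^{2q}\sum_{l<q}\tau^l\le K^{2q}(\tau+1)^{q-1}\le K^{2(2q-1)}.
\]
One round thus replaces $v$ by at most $K^2$ vectors of length at most
\[
\ell'=2\lceil\sqrt\ell\rceil-1\le3\sqrt\ell\le K .
\]

Starting from $b$, apply such rounds to every vector obtained. Since $\ell'/9\le\sqrt{\ell/9}$, after $\lceil\log\log K\rceil$ rounds the length is at most $9K^{1/\log K}=18$. Two more rounds reduce it to $9$ and then to $5$.
\end{proof}

The third lemma converts a dependence of height on small integers into a dependence of position.

\begin{lemma}[Heights from Positions]\label{lem:position}
Let $M,k\ge1$ be integers. There is a nonzero polynomial $g\in\Z[z]$ of degree at most $kM^3$, vanishing at $z=1$ to order at most $kM^2$, with the following property. For every function $h:\{0,\dots,M\}^k\to\R$ there are polynomials $\Phi_\tau\in\R[z]$ of degree at most $kM^3$ such that
\[
g(z)\,h(L)=\sum_{\tau\in\{0,\dots,M\}^k}\Phi_\tau(z)\,z^{\ip\tau L}\qquad\text{for all }L\in\{0,\dots,M\}^k .
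\]
\end{lemma}

\begin{proof}
The Vandermonde matrix $(z^{\tau L})_{0\le\tau,L\le M}$ has determinant
\[
\Delta(z)=\prod_{0\le L<L'\le M}(z^{L'}-z^L).
\]
Its degree is $\sum_{L'=1}^M L'^2\le M^3$, and it vanishes at $1$ to order $M(M+1)/2\le M^2$. The entries $\varphi_{y,\tau}$ of the adjugate matrix are signed $M\times M$ minors, so they are polynomials of degree at most $M^3$. They satisfy
\[
\sum_{\tau=0}^M\varphi_{y,\tau}(z)\,z^{\tau L}=\Delta(z)\,\mathbf 1\{L=y\}\qquad(0\le y,L\le M).
\]
Multiply $k$ such identities, one for each coordinate, and sum against $h$. This gives the claim with
\[
g=\Delta^k,\qquad \Phi_\tau=\sum_{y\in\{0,\dots,M\}^k}h(y)\prod_l\varphi_{y_l,\tau_l}.\qedhere
\]
\end{proof}

\subsection{The Construction}

Set
\[
j=T-2,\qquad B=31n^2,\qquad K=B^3,\qquad M=nB,\qquad G=31M^3,\qquad Q=G2^j .
\]
Then $Q\ge2^T$. An increasing affine change of the input only changes thresholds and resets, so we may take $I=[0,Q)$. Let $p$ have degree at most $n$. By Lemma~\ref{lem:cube}, it suffices to write
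\begin{equation}\label{eq:goal}
\sum_{m=0}^{Q-1}p(m)z^m
\end{equation}
as a linear combination of $n^{O(\log\log n)}$ generating functions of cubes of dimension at most $j$.

\paragraph{Step 1: Undo the difference operator.}
Take $g(z)=\sum_eg_ez^e$ from Lemma~\ref{lem:position} with $k=30$. Its degree is less than $G$. Write $g=(1-z)^R\tilde g$ with $\tilde g(1)\ne0$. Since $R\le30M^2$,
\begin{equation}\label{eq:degree}
n+R\le n+30n^2B^2\le31n^2B^2=K .
\end{equation}
Let $S$ be the shift $(SF)(m)=F(m-1)$ on polynomials. The operator $1-S$ lowers every positive degree by exactly one, and $\tilde g(S)$ preserves degrees. Thus $g(S)m^{R+i}$ has degree exactly $i$ for $i=0,\dots,n$. Some linear combination $F$ of $m^R,\dots,m^{R+n}$ therefore satisfies
\[
\sum_eg_eF(m-e)=p(m)\qquad\text{for all }m .
\]
By \eqref{eq:degree}, $\deg F\le K$.

Put $\mathcal F(z)=\sum_{m=0}^{Q-1}F(m)z^m$. The coefficient of $z^m$ in $g\mathcal F$ equals $p(m)$ for $G\le m<Q$, and it is zero for $m\ge Q+G$. So $g\mathcal F$ differs from \eqref{eq:goal} by at most $2G$ monomials. These correspond to cubes of dimension $0$. It remains to decompose $g\mathcal F$.

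\paragraph{Step 2: Pass to small linear forms.}
Each $m\in\{0,\dots,Q-1\}$ is uniquely of the form $G\ip bs+\rho$, with $s\in\{0,1\}^j$ and $0\le\rho<G$. Take $\mathcal V$ and $\lambda_v$ from Lemma~\ref{lem:weights}. The entries of each $v\in\mathcal V$ are less than $K^{10}=B^{30}$, so
\[
v=\sum_{l=0}^{29}B^lv^{[l]},\qquad v^{[l]}\in\{0,\dots,B-1\}^j .
\]
Define
\[
L^v(s)=\bigl(\ip{v^{[l]}}s\bigr)_{l=0}^{29},\qquad h_\rho(L)=F\Bigl(G\sum_{l=0}^{29}B^lL_l+\rho\Bigr).
\]
Since $j(B-1)\le M$, we have $L^v(s)\in\{0,\dots,M\}^{30}$. The polynomial $v\mapsto F(G\ip vs+\rho)$ has degree at most $K$, so Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:small}
F(G\ip bs+\rho)=\sum_{v\in\mathcal V}\lambda_v\,h_\rho(L^v(s)).
\end{equation}
The coefficients $\lambda_v$ depend on neither $s$ nor $\rho$.

\paragraph{Step 3: Move the linear forms into the exponents.}
Let $\Phi_{\rho,\tau}$ be the polynomials given by Lemma~\ref{lem:position} for $h_\rho$. For $v\in\mathcal V$ and $\tau\in\{0,\dots,M\}^{30}$, define the \emph{detuning vector}
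\[
a(v,\tau)=\sum_{l=0}^{29}\tau_lv^{[l]} .
\]
Then $\ip\tau{L^v(s)}=\ip{a(v,\tau)}s$. Multiplying \eqref{eq:small} by $g(z)$ gives
\[
g(z)\,F(G\ip bs+\rho)=\sum_{v,\tau}\lambda_v\,\Phi_{\rho,\tau}(z)\,z^{\ip{a(v,\tau)}s}.
\]
On the right, $s$ appears only in the exponent, and it does so linearly. Multiply by $z^{G\ip bs+\rho}$ and sum over $s$ and $\rho$. The sum over $s$ factors, and we obtain
\begin{equation}\label{eq:key}
g(z)\mathcal F(z)=\sum_{v,\tau}\lambda_v\,\Psi_\tau(z)\prod_{i<j}\bigl(1+z^{G2^i+a_i(v,\tau)}\bigr),
\qquad \Psi_\tau=\sum_{\rho=0}^{G-1}z^\rho\,\Phi_{\rho,\tau}.
\end{equation}
Each $\Psi_\tau$ has degree less than $2G$.

\paragraph{Step 4: Identify and count the cubes.}
The entries of $a=a(v,\tau)$ are nonnegative integers, and
\[
\sum_ia_i\le30M\cdot j(B-1)\le30M^2<G .
\]
The numbers $r_i=G2^i+a_i$ are therefore superincreasing:
\[
r_i-\sum_{i'<i}r_{i'}=G+a_i-\sum_{i'<i}a_{i'}>0 .
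\]
Expanding each $\Psi_\tau$ into monomials turns \eqref{eq:key} into a linear combination of functions of the form \eqref{eq:cube}. Including the corrections from Step~1, the number of cubes is at most
\[
2G\bigl(1+|\mathcal V|(M+1)^{30}\bigr)=n^{O(\log\log n)},
\]
because $G$, $M$ and $K$ are polynomial in $n$. This proves Theorem~\ref{thm:exact}.\hfill$\square$

\paragraph{Size of the Parameters}
In the original units, the reset at step $t=j-1-i$ is $|I|r_i/Q=|I|(2^{-t-1}+a_i/Q)$. Since $a_i/Q<2^{-j}/M\le2^{-T}$, this is \eqref{eq:detune}.

The intensities have magnitude at most $2^{n^{O(1)}}\sup_I|p|$. Indeed, the coefficients of $p$ on $I=[0,Q)$ are at most $2^{O(n)}\sup_I|p|$. The coefficients of $F$ come from these through a nonsingular triangular integer system of size $n+1$, with entries of $n^{O(1)}$ bits. The coefficients of $\varphi_{y,\tau}$ are at most $M!$ in magnitude. Each Lagrange coefficient in Lemma~\ref{lem:weights} is at most $(K^{2K})^{K^2}$ in magnitude, and there are $O(\log\log n)$ rounds. Consequently, rounding the intensities to $n^{O(1)}$ bits changes the output by at most $2^{-n}\sup_I|p|$.

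\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:opt}}\label{app:main}

We first approximate one polynomial with the right leading constant.

\begin{lemma}\label{lem:poly}
Let $T\ge2$ and $n\ge\max(T,4)$, and let $p$ be a polynomial of degree at most $n$ on $[0,1]$. For all integers $m,N'\ge1$, there is an $(N'+3m\Lambda(n),T)$-neuron whose uniform error is at most
\[
\frac{\Var(p)}{2N'(2^T-1)}+\frac{\|p''\|_\infty}{m^2\,2^T}.
\]
\end{lemma}

\begin{proof}
A constant needs one basis, so assume $\Var(p)>0$. Divide $[0,1)$ into $m$ equal half-open intervals $I$. Let $\bar p$ be the piecewise linear interpolant of $p$ at their endpoints.

\emph{The residual.} On each $I$, the function $p-\bar p$ is a polynomial of degree at most $n$. By Rolle's theorem, its derivative has magnitude at most $\|p''\|_\infty/m$. Its staircase from Theorem~\ref{thm:exact} has cells of width at most $1/(m2^T)$ and vanishes outside $I$. The sum of these staircases uses at most $m\Lambda(n)$ bases and is within $\|p''\|_\infty/(m^22^T)$ of $p-\bar p$. At $x=1$ both functions vanish.

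\emph{The interpolant.} Write $\bar p=p(0)+\sum_I\Delta_I\chi_I$. Here $\Delta_I$ is the increment of $p$ across $I$, and the ramp $\chi_I$ rises linearly from $0$ to $1$ on $I$ and is constant on either side. For $\Delta_I\ne0$ put
\[
N_I=\lceil N'|\Delta_I|/\Var(p)\rceil,\qquad J_I=N_I(2^T-1).
\]
Divide $I$ into $J_I$ equal parts, and replace $\chi_I$ by the step function with a jump of $1/J_I$ at the midpoint of each part. This changes $\Delta_I\chi_I$ only on $I$, and by at most
\[
\frac{|\Delta_I|}{2J_I}\le\frac{\Var(p)}{2N'(2^T-1)}.
\]

Any $2^T-1$ equal jumps of size $\lambda$ at $\theta+h,\theta+2h,\dots,\theta+(2^T-1)h$ are produced by one binary basis, namely
\[
r[t]=2^{T-1-t}h,\qquad \Vth[t]=\theta+r[t],\qquad d[t]=2^{T-1-t}\lambda .
\]
Its output is $\lambda$ times $\lfloor(x-\theta)/h\rfloor$ clipped to $[0,2^T-1]$. So the step function for $I$ needs $N_I$ bases. Since $\sum_I|\Delta_I|\le\Var(p)$, we have $\sum_IN_I\le N'+m$.

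With one basis for $p(0)$, the total is at most $N'+m+1+m\Lambda(n)\le N'+3m\Lambda(n)$.
\end{proof}

Next we reduce a smooth target to polynomials of one variable, by a standard Fourier argument. Let $\|\cdot\|_{C^2}$ denote the largest supremum norm of a partial derivative of order at most two, taken over $[0,1]^D$ or $[0,1]$ as appropriate.

\begin{lemma}\label{lem:ridge}
Let $f$ be Gevrey of order $\sigma$ on $[0,1]^D$. There are $A,\kappa>0$ such that, for every integer $n\ge4$, there are at most $n^D$ affine maps $y_k:[0,1]^D\to[0,1]$ and polynomials $p_k$ of degree at most $n$ with
\[
\Bigl\|f-\sum_kp_k\circ y_k\Bigr\|_{C^2}\le\eta_n:=A\exp(-\kappa n^{1/(2\sigma)}),
\qquad \sum_k\|p_k\|_{C^2}^{1/2}\le A .
\]
\end{lemma}

\begin{proof}
The Gevrey class of order $2\sigma>1$ is closed under products. It also contains cutoff functions equal to $1$ near a given compact set and supported in a given neighborhood of it \citep[Chapter~1]{rodino}. Multiply $f$ by such a cutoff for the cube, supported in $(-1,2)^D$ and in the domain of $f$. Extend the product with period $4$ in each coordinate.

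Write $|k|$ for the $\ell_1$ norm of $k\in\Z^D$, and let $\alpha_k$ be the modulus of the $k$th Fourier coefficient. For $k\ne0$, integrate by parts $q$ times in a coordinate where $|k_i|$ is largest. This gives $\alpha_k\le A_1(A_1q^{2\sigma}/|k|)^q$ for a constant $A_1$. Choosing $q=\lfloor(|k|/(eA_1))^{1/(2\sigma)}\rfloor$, we obtain near the cube
\[
f(x)=\sum_{k\in\Z^D}\alpha_k\cos\bigl(\tfrac\pi2\ip kx+\phi_k\bigr),
\qquad \alpha_k\le A_2\exp(-\kappa_1|k|^{1/(2\sigma)}).
\]
Keep the terms with $|k|\le n/40$. There are at most $(n/20+1)^D\le n^D$ of them. The other terms sum to $O(\exp(-\kappa n^{1/(2\sigma)}))$ in $C^2$, for some $\kappa>0$.

The term $k=0$ is a constant $p_0$, and we take $y_0=0$. For $k\ne0$ put $y_k(x)=(\ip kx+|k|)/(2|k|)$. The $k$th term then has the form $\alpha_k\cos(\omega y_k+\phi)$, with $\omega=\pi|k|\le n/10$. Let $p_k$ be the Taylor polynomial of degree $n$ of $\alpha_k\cos(\omega y+\phi)$ at $y=0$. Its error in $C^2[0,1]$ is at most
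\[
\alpha_k\frac{\omega^{n+1}}{(n-1)!}\le\alpha_k\frac{n^2}{10}\Bigl(\frac e{10}\Bigr)^n\le\alpha_k2^{-n}.
\]
Composition with $y_k$ does not increase this norm, because the partial derivatives of $y_k$ are at most $1/2$ in magnitude. Summing over $k$ proves the first bound, after adjusting $A$ and $\kappa$. The second follows from $\|p_k\|_{C^2}\le\alpha_k(\pi^2|k|^2+1)$ and the decay of $\alpha_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $N$ is large in terms of $f$. For bounded $N$, the term $\Gamma(N)$ is bounded below and $E_{N,T}(f)\le\|f\|_\infty$, so both claims hold after enlarging $C_f$.

Set
\[
\gamma=\frac1{12C_1},\qquad c=\frac\gamma4,\qquad n=\lfloor N^{\gamma/\log\log N}\rfloor,\qquad m=\lceil N^{2/3}\rceil,\qquad T'=\min(T,n).
\]
For large $N$ we have $4\le n\le N$ and
\[
\Lambda(n)\le N^{1/12},\qquad n^D\le N^{1/12},\qquad 3m\Lambda(n)\le6N^{3/4},\qquad \eta_n+2^{-n}\le C_f\,\Gamma(N).
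\]
We use only $T'$ timesteps. Take the polynomials of Lemma~\ref{lem:ridge}, omitting any that vanish. Apply Lemma~\ref{lem:poly} to $p_k$ with
\[
N_k'=\bigl\lceil N\|p_k\|_{C^2}^{1/2}/(2A)\bigr\rceil,
\]
and give the resulting bases the input $y_k(x)$. The total number of bases is at most
\[
N/2+n^D(1+6N^{3/4})\le N .
\]
We have $\Var(p_k)\le\|p_k\|_{C^2}$ and $\sum_k\|p_k\|_{C^2}\le A^2$. So the total error is at most
\[
\eta_n+\frac{A^2}{N(2^{T'}-1)}+\frac{A^2}{m^2\,2^{T'}} .
\]
The last two terms are $O(1/(N2^T))$ if $T'=T$, and $O(2^{-n})$ otherwise. This proves \eqref{eq:main}.

Now let $D=1$. Then $p=\sum_kp_k\circ y_k$ is a single polynomial of degree at most $n$, with $\Var(p)\le\Var(f)+\eta_n$ and $\|p''\|_\infty\le\|f''\|_\infty+\eta_n$. Apply Lemma~\ref{lem:poly} to $p$ with $N'=N-3m\Lambda(n)$. This gives
\[
E_{N,T}(f)\le\eta_n+\frac{\Var(f)+\eta_n}{2(N-6N^{3/4})(2^{T'}-1)}+\frac{\|f''\|_\infty+\eta_n}{N^{4/3}\,2^{T'}} .
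\]
The same two cases for $T'$ give the upper bound on $E_{N,T}(f)$ in \eqref{eq:sharp}. The lower bound is Proposition~\ref{prop:break}, since $J^{-3/2}\le2N^{-5/4}2^{-T}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Take $C_0=6/c$, so that $N\ge\max(T,16)$ throughout the range. Put $Y=N^{c/(\sigma\log\log N)}$, so that $\Gamma(N)=e^{-Y}$. The function $\nu/\log\nu$ increases for $\nu\ge4$. If $T$ is large in terms of $\sigma$, then $\log(C_0\sigma\log T\log\log T)\le3\log\log T$, and hence
\[
\log Y=\frac{c\log N}{\sigma\log\log N}\ge\frac{cC_0}3\log T=2\log T .
\]
For the finitely many remaining $T$, the inequality $Y\ge T^2$ holds once $N$ is large. Thus $T\le Y/2$ throughout the range when $N$ is large. Since $Y/\log N\to\infty$,
\[
N2^T\,\Gamma(N)\le Ne^{-Y/2}\longrightarrow0\qquad(N\to\infty),
\]
uniformly over the range. Only finitely many pairs $(N,T)$ in the range have $N$ below any given bound. Both claims now follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:break}.
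\end{proof}

\end{document}
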